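\documentclass[aps,pre,twocolumn,amsmath,amssymb]{revtex4}

\newcommand{\one}{\mathbf{1}}
\newcommand{\vc}[1]{\mathbf{#1}}

\begin{document}

\title{Centroid inference from a tangent plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a distribution on $N$ states is known only through $\mathcal{C}$ linear constraints, the estimate of least mean squared error is the centroid of the admissible set. Landy argued by steepest descent that, for $\mathcal{C}\ll N$, this centroid is approximated by a point whose reciprocal components are linear in the constraint coefficients. I give a short proof, which replaces the integral transforms with a tangent plane to the logarithm of the volume. The mean relative error is at most $2\sqrt{(\mathcal{C}+1)/N}$, however strong or irregular the constraints. The same argument controls individual components and gives the widths of the admissible set.
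\end{abstract}

\maketitle

Experiments on systems with many states often determine a few averages but leave the probabilities themselves unknown \cite{Pre-13}. Landy proposed estimating these by the centroid of all compatible distributions, and derived an approximation to it from a saddle point expansion, without bounding the remainder \cite{Lan-13}. A similar approximation is used in signal processing \cite{Bag-17}. The approximating point is the analytic center, which also governs the volume estimates of Barvinok and Hartigan \cite{BH-10} and of Barvinok and Rudelson \cite{BR-21}. The closest rigorous result I know is that of Gamboa and Venker \cite{GV-25}. For fixed $\mathcal{C}$, and assuming that no coordinate has appreciable influence on the constraints, they prove that the coordinates become independent exponentials with scales set by this point. Their proof requires a complex mixture representation, a uniform integrability estimate, and the asymptotic analysis of a Fourier integral. Here, I prove Landy's approximation using only the log-concavity of volume and one algebraic identity. The bounds hold at finite $N$ and cover the whole range $\mathcal{C}\ll N$. I then turn to the geometry of the solution set and to the comparison with maximum entropy.

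The setting is as follows. The solution set $\mathcal{S}$ consists of the vectors $\vc{p}\in\mathbb{R}^N$ with $p_i\geq0$ and
\begin{equation}\label{constraints}
\sum_i f_{ji}\,p_i=1,\qquad j=0,1,\ldots,\mathcal{C},
\end{equation}
where $f_{0i}\equiv1$ expresses normalization. After discarding redundant equations, and any states whose probability is forced to vanish, we may assume that the $k\equiv\mathcal{C}+1$ equations are independent and that $\mathcal{S}$ has a strictly positive member. I take its dimension $d\equiv N-k$ to be positive. Let the unknown $\vc{p}^*$ be uniform on $\mathcal{S}$, with mean $\vc{p}^c\in\mathcal{S}$ and variances $\sigma_{p_i}^2$. The expected squared error of an estimate $\vc{p}$ is
\begin{equation}\label{error}
\left\langle|\vc{p}^*-\vc{p}|^2\right\rangle=|\vc{p}-\vc{p}^c|^2+\sum_i\sigma_{p_i}^2,
\end{equation}
so the centroid $\vc{p}^c$ is the unique best estimate.

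Landy's approximation $\vc{p}^{c,1}$ is the member of $\mathcal{S}$ of the form
\begin{equation}\label{estimate}
p_i^{c,1}=\frac{1}{m^*+\sum_{j\geq1}\lambda_j^*f_{ji}}\equiv a_i.
\end{equation}
It exists and is unique, because (\ref{estimate}) is the Lagrange condition for the maximum of the strictly concave function $\sum_i\log p_i$ on $\mathcal{S}$. To measure the influence of state $i$ on the constraints, set
\begin{eqnarray}\nonumber
\mathcal{M}_{\alpha\beta}&\equiv&\sum_i a_i^2f_{\alpha i}f_{\beta i},\qquad 0\leq\alpha,\beta\leq\mathcal{C},\\
\ell_i&\equiv&a_i^2\sum_{\alpha,\beta}f_{\alpha i}\,(\mathcal{M}^{-1})_{\alpha\beta}\,f_{\beta i}.
\end{eqnarray}
The $\ell_i$ are positive and sum to $k$.

\medskip
\noindent\textbf{Theorem.} \textit{The ratios $r_i\equiv p_i^c/p_i^{c,1}$ satisfy}
\begin{equation}\label{main}
\sum_i\frac{(r_i-1)^2}{r_i+1}\leq2k,\qquad
\frac1N\sum_i|r_i-1|\leq2\sqrt{\frac kN}.
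\end{equation}
\textit{Moreover, for each $i$ with $\eta_i\equiv(4k+4)\sqrt{\ell_i}<1$,}
\begin{equation}\label{single}
1-\eta_i\leq r_i\leq\frac{1}{1-\eta_i}.
\end{equation}

To prove this, I use the coordinates $x_i=p_i/a_i$, as in \cite{BR-21,GV-25}. Let $L$ be the $d$-dimensional subspace on which $\sum_if_{ji}a_ix_i=0$ for every $j$. By (\ref{estimate}), $L$ is orthogonal to $\one=(1,\ldots,1)$. The parallel sections of the orthant
\begin{equation}
K(\vc{z})\equiv(\vc{z}+L)\cap[0,\infty)^N,\qquad\vc{z}\in\mathbb{R}^N,
\end{equation}
are therefore bounded. The rescaled solution set is $K(\one)$, and its centroid is $\vc{r}$.

Write $V(\vc{z})$ for the $d$-dimensional volume of $K(\vc{z})$. For $\vc{t}\geq0$, the part of $K(\vc{z})$ on which $\vc{x}\geq\vc{t}$, componentwise, is $\vc{t}+K(\vc{z}-\vc{t})$. Thus $V$ is nondecreasing in each coordinate, and for $\vc{z}>0$ a uniform point $\vc{x}$ of $K(\vc{z})$ obeys
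\begin{equation}\label{shift}
\Pr(\vc{x}\geq\vc{t})=V(\vc{z}-\vc{t})/V(\vc{z}).
\end{equation}

The one geometric input is the classical Brunn--Minkowski inequality \cite{Sch-14}: compact convex sets in $\mathbb{R}^d$ satisfy $\mathrm{vol}[\theta A+(1-\theta)B]\geq(\mathrm{vol}\,A)^\theta(\mathrm{vol}\,B)^{1-\theta}$ for $0<\theta<1$. Since $K(\theta\vc{z}+(1-\theta)\vc{w})$ contains $\theta K(\vc{z})+(1-\theta)K(\vc{w})$, the function $\log V$ is concave. It is finite near any $\vc{z}>0$, so it has a tangent (supporting) plane there. That is, there is a vector $\vc{v}=\vc{v}(\vc{z})$ with
\begin{equation}\label{tangent}
V(\vc{w})\leq V(\vc{z})\,e^{\vc{v}\cdot(\vc{w}-\vc{z})}\quad\text{for all }\vc{w}\in\mathbb{R}^N.
\end{equation}

Now make four substitutions in (\ref{tangent}). Taking $\vc{w}\in\vc{z}+L$ leaves $V$ unchanged, so $\vc{v}\perp L$. Taking $\vc{w}=s\vc{z}$, with $s>0$, gives $s^d\leq e^{(s-1)\vc{v}\cdot\vc{z}}$ with equality at $s=1$, so $\vc{v}\cdot\vc{z}=d$. Taking $\vc{w}=\vc{z}+\hat{\vc{e}}_i$ gives $v_i\geq0$. Finally, taking $\vc{w}=\vc{z}-s\hat{\vc{e}}_i$ and using (\ref{shift}) gives
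\begin{equation}\label{tail}
\Pr(x_i\geq s)\leq e^{-v_is},\qquad s\geq0.
\end{equation}
The centroid $\vc{c}$ of $K(\vc{z})$ lies in $\vc{z}+L$, and $c_i$ is the integral of the left side of (\ref{tail}). Hence
\begin{equation}\label{facts}
\one\cdot\vc{c}=\one\cdot\vc{z},\qquad
\vc{v}\cdot\vc{c}=\vc{v}\cdot\vc{z}=N-k,\qquad
v_ic_i\leq1.
\end{equation}
This is why the approximation works: the $N$ products $v_ic_i$ are at most one and sum to $N-k$, so nearly all of them are close to one.

To make this quantitative, put $Q_i\equiv1+v_i+c_i-3v_ic_i$. Expanding both sides verifies that
\begin{equation}
(1+c_i)\,Q_i=(1+v_i)(c_i-1)^2+4c_i(1-v_ic_i).
\end{equation}
Thus $Q_i\geq(c_i-1)^2/(c_i+1)$, and by symmetry the same holds with $v_i$ in place of $c_i$. Summing the $Q_i$ by means of (\ref{facts}), we obtain
\begin{equation}\label{master}
\sum_i\frac{(y_i-1)^2}{y_i+1}\leq2k+(\vc{v}-\one)\cdot(\one-\vc{z})
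\end{equation}
for both $\vc{y}=\vc{c}$ and $\vc{y}=\vc{v}$. At $\vc{z}=\one$ and $\vc{y}=\vc{c}$, this is the first inequality in (\ref{main}). The second follows by Cauchy--Schwarz, since $\sum_i(r_i+1)=2N$.

For (\ref{single}), use the other choice, $\vc{y}=\vc{v}$. If $|\one-\vc{z}|\leq1/2$, then (\ref{master}) shows that $\rho\equiv|\vc{v}-\one|$ satisfies
\begin{equation}\label{slope}
\rho-2\leq\frac{\rho^2}{\rho+2}\leq2k+\frac\rho2,\quad\text{so}\quad\rho\leq4k+4.
\end{equation}
Given $\vc{t}\geq0$, let $\vc{h}$ be its orthogonal projection onto $L^\perp$. Then $V(\one-\vc{t})=V(\one-\vc{h})$ and $\one\cdot\vc{h}=\sum_it_i$. The tangent plane at $\one$ bounds $V(\one-\vc{h})/V(\one)$ from above, and that at $\one-\vc{h}$ bounds it from below. By (\ref{shift}) and (\ref{slope}), a uniform point of $K(\one)$ therefore obeys
\begin{equation}\label{joint}
\Big|\log\Pr(\vc{x}\geq\vc{t})+\sum_it_i\Big|\leq(4k+4)|\vc{h}|
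\end{equation}
whenever $|\vc{h}|\leq1/2$. The upper bound on the probability needs no restriction on $\vc{h}$. For $\vc{t}=s\hat{\vc{e}}_i$ we have $|\vc{h}|=s\sqrt{\ell_i}$, because $\mathcal{M}$ is the Gram matrix of the basis $(f_{ji}a_i)_i$ of $L^\perp$. In particular, $|\vc{h}|\leq1/2$ for $s\leq4/\eta_i$. Integrating over $s$,
\begin{equation}
\int_0^{4/\eta_i}e^{-(1+\eta_i)s}ds\leq r_i\leq\int_0^\infty e^{-(1-\eta_i)s}ds.
\end{equation}
Since $e^{-4/\eta_i}\leq\eta_i^2$, this gives (\ref{single}) and completes the proof of the theorem.\hfill$\square$

\medskip
By (\ref{main}), for any $0<\epsilon\leq1$, at most $6k/\epsilon^2$ components have $|r_i-1|>\epsilon$, however large $N$ may be. Exceptions of this order are unavoidable, so the relation $\vc{p}^c\sim\vc{p}^{c,1}$ of \cite{Lan-13} cannot hold for every component in general. For example, impose $p_{2j-1}=p_{2j}$ for $1\leq j\leq\mathcal{C}$, by taking $f_{ji}=1+\delta_{i,2j-1}-\delta_{i,2j}$. Then $\vc{p}^{c,1}$ is uniform, while $\mathcal{S}$ is a simplex with $N-\mathcal{C}$ vertices. The first $2\mathcal{C}$ ratios equal $N/[2(N-\mathcal{C})]$, which is near $1/2$. In the opposite direction, (\ref{single}) shows that $r_i\to1$ uniformly whenever $k^2\max_i\ell_i\to0$. Further, if the constraints are random, with a law invariant under permutations of the states, then (\ref{main}) bounds the expected value of each $|r_i-1|$ by $2\sqrt{k/N}$. This covers the Gaussian constraints of \cite{Lan-13}, weak or strong, conditioned on the existence of a positive solution.

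Two of the ingredients have been used before. Log-concavity of the section volume enters the lower bounds of \cite{BR-21}. Also, when the equations $x_i=0$ define distinct facets, $v_ic_i/d$ is the fraction of the volume lying in the pyramid with apex $\vc{c}$ over facet $i$. The bound $v_ic_i\leq1$, rederived above, is then the one-facet case of an inequality of Henk and Linke \cite{HL-14}; see \cite{FHK-22} for its sharp form. The step added here is (\ref{master}), which turns this bound into a comparison of the two centers.

The widths of the solution set follow from the same estimates. Take $\vc{z}=\one$ and $\epsilon\leq1/2$. By (\ref{master}), all but $12k/\epsilon^2$ indices have both $r_i$ and $v_i$ within $\epsilon$ of one. For such an index, $D(s)\equiv e^{-v_is}-\Pr(x_i\geq s)$ lies between $0$ and $e^{-s/2}$, and its integral is $1/v_i-r_i=O(\epsilon)$. Cauchy--Schwarz gives $\int_0^\infty ns^{n-1}D(s)\,ds=O(\sqrt\epsilon)$ for each integer $n\geq1$, with a constant depending only on $n$. Therefore
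\begin{equation}\label{width}
\langle x_i^n\rangle=n!+O(\sqrt\epsilon),\qquad
\sigma_{p_i}=p_i^{c,1}\left[1+O(\sqrt\epsilon)\right].
\end{equation}
For any specified index with $\eta_i\to0$, (\ref{joint}) and dominated convergence likewise give $\langle x_i^n\rangle\to n!$ and $\sigma_{p_i}\sim p_i^{c,1}$. Indeed, (\ref{joint}) shows that any fixed number of such coordinates converge to independent unit exponentials. This recovers Theorem 2.3 of \cite{GV-25}, whose hypothesis amounts to fixed $k$ and $\max_i\ell_i\to0$.

We can also evaluate $\vc{p}^{c,1}$ by the measure (\ref{error}). Arguing as in (\ref{slope}), we have $|\vc{r}-\one|\leq2k+2$, and so $|\vc{p}^{c,1}-\vc{p}^c|\leq(2k+2)\max_ia_i$. If no state dominates, in the sense that $k\max_ia_i=o(|\vc{a}|)$, the first term in (\ref{error}) is $o(|\vc{a}|^2)$. By (\ref{width}), the second is at least $[1-o(1)]|\vc{a}|^2$. The expected error is then within a factor $1+o(1)$ of the minimum.

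Next, consider the partition sum $\mathcal{Z}$ of \cite{Lan-13}, the integral over $\vc{p}\geq0$ of the delta functions enforcing (\ref{constraints}). Changing variables gives $\mathcal{Z}=V(\one)\prod_ia_i/\sqrt{\det\mathcal{M}}$, and I claim that
\begin{equation}\label{volume}
(2\pi e)^{-k/2}\leq e^{-N}V(\one)\leq\binom{N}{k}^{1/2}.
\end{equation}
By the Cauchy--Binet formula, $V(\one)^2$ is the sum of the squared volumes of the projections of $K(\one)$ onto the $\binom Nk$ coordinate $d$-planes. Each projection lies in a simplex of volume $N^d/d!\leq e^N$, which proves the upper bound. For the lower, note as in \cite{BH-10,BR-21} that $g(\vc{w})=e^{-\one\cdot\vc{w}}V(\vc{w})$ is the density of the projection onto $L^\perp$ of $N$ independent unit exponentials. It has mean $\one$ and unit covariance. Averaging the logarithm of (\ref{tangent}) at $\vc{z}=\one$ gives $\log g(\one)\geq\int g\log g$. This is at least $-\frac k2\log(2\pi e)$, because the Gaussian has the largest entropy at given covariance. Thus, for $k=o(N)$,
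\begin{equation}
\log\mathcal{Z}=N+\sum_i\log p_i^{c,1}-\frac12\log\det\mathcal{M}+o(N),
\end{equation}
which is Landy's volume formula with its determinant retained. A stronger upper bound than (\ref{volume}) is proved in \cite{BR-21}.

It remains to compare $\vc{p}^{c,1}$ with the maximum entropy solution $\vc{p}^{ME}$, whose logarithm lies in the span of the rows $\vc{f}_j$ \cite{Jay-57}. Following \cite{Lan-13}, I compare both with a linear solution. Let $\boldsymbol\xi$ be the shortest vector for which $(\one+\boldsymbol\xi)/N$ satisfies (\ref{constraints}); it lies in the same span. Write either $N\vc{p}^{c,1}$ or $N\vc{p}^{ME}$ as $\one+\boldsymbol\xi+\vc{u}$, and let $\varphi(y)$ be $1-1/y$ or $\log y$, respectively. Since $\vc{u}$ is orthogonal to the span,
\begin{eqnarray}\nonumber
&&\sum_iu_i\left[\varphi(1+\xi_i+u_i)-\varphi(1+\xi_i)\right]\\
&&\qquad=\sum_iu_i\left[\xi_i-\varphi(1+\xi_i)\right].
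\end{eqnarray}
Suppose that $\max_i|\xi_i|\leq1/10$, and put $\mu_i\equiv\min(u_i^2,|u_i|)$. Each term on the left is at least $u_i^2/[1.1(1.1+|u_i|)]\geq\mu_i/3$. Each on the right is at most $2|u_i|\xi_i^2\leq\mu_i/6+6\xi_i^4$. Hence $\sum_i\mu_i\leq36\sum_i\xi_i^4\leq N$. Using $\sum_i|u_i|\leq(N\sum_i\mu_i)^{1/2}+\sum_i\mu_i$ for each of the two solutions, we find
\begin{equation}\label{maxent}
\sum_i\left|p_i^{c,1}-p_i^{ME}\right|\leq24\Big(\frac1N\sum_i\xi_i^4\Big)^{1/2}.
\end{equation}

In Landy's weak constraint limit, the $f_{ji}$ with $j\geq1$ are independent centered Gaussians of variance $\sigma^2\gg N$. Separate each row into its average $\bar f_j$ and an independent part orthogonal to $\one$, and let the latter parts form the rows of $\sigma G$. Then $\boldsymbol\xi=G^T(GG^T)^{-1}\vc{b}$, with $b_j=N(1-\bar f_j)/\sigma$. The inverse Wishart matrix $(GG^T)^{-1}$ has mean $I/(N-\mathcal{C}-2)$, so $|\boldsymbol\xi|^2$ has mean $O(\mathcal{C})$. By rotational invariance, the direction of $\boldsymbol\xi$ is uniform in $\one^\perp$. Consequently, in probability, $\sum_i\xi_i^4=O(\mathcal{C}^2/N)$ and $\max_i\xi_i^2=O(\mathcal{C}N^{-1}\log N)$. For $\mathcal{C}\log N=o(N)$, (\ref{maxent}) thus gives a mean component separation of $O(\mathcal{C}/N^2)$, the order predicted in \cite{Lan-13}. Together with (\ref{main}) and (\ref{width}), this places all but $o(N)$ components of $\vc{p}^{ME}$ within a vanishing fraction of a width of the true centroid.

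For strong constraints, Landy observed numerically that the solutions separate. An exact example is obtained from three equal blocks of states, with $f_{1i}=0$, $11/7$, and $22/7$. The block weights of $\vc{p}^{c,1}$ are $(6,3,2)/11$, since these satisfy the constraint and have reciprocals in arithmetic progression. Those of $\vc{p}^{ME}$ are in geometric progression, so they differ from these by a nonzero multiple of $(1,-2,1)$, independent of $N$. By (\ref{main}), (\ref{width}), and the symmetry within blocks, every component of $\vc{p}^{ME}$ then misses the centroid by an amount comparable to the width.

In summary, the accuracy of Landy's first-order estimate follows from the concavity and homogeneity of the section volume. Concavity bounds each product $v_ic_i$ by one, and homogeneity fixes their sum at $N-k$. The resulting error bound depends on the number of constraints but not on their form. I have not considered the second-order correction to the centroid proposed in \cite{Lan-13} for small $N$, or the central limit theorem of \cite{GV-25}.

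\begin{thebibliography}{10}

\bibitem{Pre-13}
S.~Press\'e, K.~Ghosh, J.~Lee, and K.~A. Dill, Rev. Mod. Phys. \textbf{85}, 1115 (2013).

\bibitem{Lan-13}
J.~Landy, \emph{Statistical mechanics of inference}, arXiv:1310.2598 (2013).

\bibitem{Bag-17}
P.~M. Baggenstoss, IEEE Trans. Signal Process. \textbf{65}, 2455 (2017).

\bibitem{BH-10}
A.~Barvinok and J.~A. Hartigan, Adv. Appl. Math. \textbf{45}, 252 (2010), arXiv:0903.5223.

\bibitem{BR-21}
A.~Barvinok and M.~Rudelson, \emph{A quick estimate for the volume of a polyhedron}, arXiv:2112.06322 (2021).

\bibitem{GV-25}
F.~Gamboa and M.~Venker, \emph{Limit theorems under several linear constraints}, arXiv:2503.13361 (2025, revised 2026).

\bibitem{Sch-14}
R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. (Cambridge University Press, 2014), Sec.~7.1.

\bibitem{HL-14}
M.~Henk and E.~Linke, Adv. Math. \textbf{253}, 50 (2014), arXiv:1305.5335.

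\bibitem{FHK-22}
A.~Freyer, M.~Henk, and C.~Kipp, \emph{Affine subspace concentration conditions for centered polytopes}, arXiv:2207.08477 (2022).

\bibitem{Jay-57}
E.~T. Jaynes, Phys. Rev. \textbf{106}, 620 (1957).

\end{thebibliography}

\end{document}
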